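# Prediction Risk of Model Selection Criteria for General Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yonekura, Beskos and Singh conjectured that, for general hidden Markov models (HMMs), AIC is minimax-rate optimal and BIC is not. We resolve this question for strongly mixing HMMs under Kullback–Leibler prediction loss. The conjecture holds when the parameter is stably identifiable, and AIC is then asymptotically efficient. It is false in general: for the standard nonparametric HMM, AIC can lose a power of the sample size $n$. We then find the penalty that always works. The Hannan–Quinn penalty $h\,d\log\log n$ satisfies an oracle inequality on arbitrary state spaces, uniformly in the dimension $d$ and without identifiability or model correctness, if and only if $h>1$. No estimator can remove the factor $\log\log n$.

## 1. Introduction

Hidden Markov models (HMMs) are a standard tool for dependent data in finance, biology and signal processing; see Cappé et al. (2005) and Douc et al. (2014). Their size is usually chosen by subtracting a penalty from the maximised log-likelihood. For $d$ parameters and $n$ observations the penalty is $d$ for AIC (Akaike, 1974), $\frac d2\log n$ for BIC (Schwarz, 1978), and $h\,d\log\log n$ for the criterion $\mathrm{HQ}_h$ of Hannan and Quinn (1979). A criterion can be judged by whether it finds the smallest correct model, or by how well the fitted model predicts. For autoregression and for independent data the second question is well understood (Shibata, 1980; Barron et al., 1999).

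For general HMMs, research has concentrated on the first question. Yonekura et al. (2021) prove that BIC is consistent and AIC is not, and close with the conjecture that the ranking is reversed for minimax rates. Fuh et al. (2024) derive AIC as a bias correction in a wider class of models, and Fuh and Pang (2026) obtain error rates for BIC. These results concern a fixed list of regular models.

Risk bounds for growing models are known for finite state spaces. De Castro et al. (2016) use least squares with a penalty of order $d\log n$, under identifiability conditions. Abraham et al. (2023) obtain minimax rates for two-state models close to independence. Han et al. (2024) show that a logarithmic factor is unavoidable in prediction if no mixing is assumed. The closest work to ours is Lehéricy (2021), who proves an oracle inequality for the misspecified maximum likelihood estimator (MLE) with a penalty containing a high power of $\log n$. He allows unbounded log-densities and slowly deteriorating mixing, which we do not.

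We measure the loss by the Kullback–Leibler rate, which is the excess logarithmic loss in one-step prediction of an independent realisation. Our results are as follows.

1. For every $h>1$, $\mathrm{HQ}_h$ satisfies an oracle inequality. The state space is arbitrary, the models may be wrong or non-identifiable, and the constants do not depend on their dimension (Theorem 2). This fails for $h\le1$ (Proposition 4).
2. Under a stability condition, AIC is efficient in the sense of Shibata (Theorem 3). For uniformly non-degenerate nonparametric HMMs it attains the minimax rate with no logarithmic factor, and BIC does not (Corollary 2).
3. Without stability, on the same list of models, AIC is worse than BIC by a power of $n$ (Theorem 4).
4. For finite HMMs with about $\sqrt{\log n}$ states, the minimax risk has exact order $d\log\log n/n$, even under strong mixing (Theorem 5).

The factor $\log\log n$ does not come from a law of the iterated logarithm. Locally, and up to a bounded error, the log-likelihood is a polynomial of degree about $\log n$ in the parameter. On any bounded set, however singular, all such polynomials are controlled by their values at about $(\log n)^d$ fixed points. A union bound over these points replaces the quadratic expansion at the true parameter.

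Section 2 gives bounds for the likelihood at one parameter, and Section 3 makes them uniform over a model. Section 4 treats HQ and BIC. Sections 5 and 6 treat AIC with and without stability. Section 7 concludes.

## 2. Likelihood Bounds under No-Model-Correctness

Let $(\mathsf X,\mu)$ and $(\mathsf Y,\nu)$ be probability spaces. An HMM is a pair $\theta=(q,g)$ of a transition density $q(x'|x)$ w.r.t. $\mu$ and an emission density $g(y|x)$ w.r.t. $\nu$. We regard it as a point of the complex Banach space $\mathbb B$ of pairs of measurable functions, with norm
$$\|(u,v)\|=\max\Big\{\sup_{x,x'}|u(x'|x)|,\ \sup_y\int|v(y|x)|\,\mu(dx)\Big\}.$$
Fix $\sigma\in(0,1/2]$. All our models are subsets of the class $\mathcal H$ of HMMs with
$$\sigma\le q(x'|x)\le\sigma^{-1},\qquad \sigma\le\int g(y|x)\,\mu(dx)\le\sigma^{-1}.$$
The first condition is the usual strong mixing condition. The second allows $g$ to vanish or to be unbounded. We write $\ell_n(\theta)$ for the log-likelihood of $y_{1:n}$ with initial law $x_1\sim\mu$, and put $\Lambda=\log\log n$.

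For a function $F$ of $\omega=y_{-\infty:0}$, write $F_k=F(y_{-\infty:k})$. For $j\ge0$, let $\mathrm{var}_jF$ be the supremum of $|F(\omega)-F(\omega')|$ over pairs sharing their last $j$ entries. Set
$$[F]=\sup_{j\ge0}\rho^{-j}\mathrm{var}_jF,\qquad \|F\|_\rho=\sup|F|+[F].$$
This norm is submultiplicative.

The next result is a dimension-free form of the analyticity theorems of Han and Marcus (2006) and Tadić and Doucet (2019).

**Proposition 1.** *There are $\delta,\rho_0\in(0,1)$ and $C$, depending only on $\sigma$, with the following property. For $\theta\in\mathcal H$ the limit $p_\theta(\omega)=\lim_{k}p_\theta(y_0|y_{-k:-1})$ exists. The map $\theta'\mapsto\log p_{\theta'}(\omega)$ extends holomorphically to the ball $\|\theta'-\theta\|<\delta$ of $\mathbb B$, and $\|\log p_{\theta'}\|_{\rho_0}\le C$ on this ball.*

*Proof.* Let $\mathcal A$ be the convex set of probability densities on $\mathsf X$ with values in $[\sigma,\sigma^{-1}]$. Let $\mathcal A_r$ be its complex $r$-neighbourhood in the supremum norm. One step of the predictor is
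$$\eta\mapsto\frac{\int\eta(x)g(y|x)q(\cdot|x)\,\mu(dx)}{\int\eta(x)g(y|x)\,\mu(dx)}.$$
For $(\eta,\theta)\in\mathcal A\times\mathcal H$ the image is in $\mathcal A$ and the denominator is at least $\sigma^2$. So this map and the logarithm of its denominator are holomorphic and bounded on a complex neighbourhood of $\mathcal A\times\mathcal H$ of fixed radius, uniformly in $y$. By Cauchy's estimates, a composition $\Phi_\theta$ of $m$ steps has bounded first and second derivatives on a neighbourhood whose radius depends only on $m$ and $\sigma$.

Birkhoff's (1957) theorem states that a positive linear map whose image has diameter $\Delta$ for the projective distance $\mathrm{osc}\log(\eta/\eta')$ contracts that distance by $\tanh(\Delta/4)$. Here $\Delta\le4\log(1/\sigma)$. On $\mathcal A$ the projective distance is equivalent to the supremum distance. Hence we can fix $m$ so that $\|\partial_\eta\Phi_\theta\|\le1/4$ on $\mathcal A\times\mathcal H$.

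Now choose $r$, and then $\delta$, so small that whenever $\|\theta'-\theta\|<\delta$ we have $\|\partial_\eta\Phi_{\theta'}\|\le1/2$ on $\mathcal A_r$ and $\|\Phi_{\theta'}-\Phi_\theta\|<r/2$ on $\mathcal A$. Then $\Phi_{\theta'}$ maps the convex set $\mathcal A_r$ into itself and is $1/2$-Lipschitz there. For small $\delta$, fewer than $m$ steps from $\eta=1$ also end in $\mathcal A_r$. Thus the predictor started in the remote past converges uniformly to a holomorphic limit, whose $\mathrm{var}_j$ is at most $C2^{-j/m}$. Take $\rho_0=2^{-1/m}$. ∎

The data need not come from an HMM. We assume the following throughout.

**Assumption 1.** *The process $\{y_k\}_{k\in\mathbb Z}$ is stationary. Given the past, $y_0$ has a density $p_*(\omega)=p_*(y_0|y_{-\infty:-1})$ w.r.t. $\nu$, with $\|\log p_*\|_\rho\le B$ for some $\rho\in[\rho_0,1)$ and $B\ge1$.*

By Proposition 1, every stationary HMM in $\mathcal H$ satisfies this assumption. Define
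$$f_\theta=\log(p_\theta/p_*),\qquad \mathrm{KL}(\theta)=-\mathbb Ef_\theta,\qquad S_n(\theta)=\sum_{k=1}^n(f_\theta)_k,$$
and $\mathrm{KL}(\Theta)=\inf_{\theta\in\Theta}\mathrm{KL}(\theta)$. The sum $\sum_k(\log p_\theta)_k$ is a log-likelihood with initial density in $\mathcal A$. Therefore
$$\Big|\ell_n(\theta)-S_n(\theta)-\sum_{k=1}^n(\log p_*)_k\Big|\le\log(1/\sigma).\tag{1}$$

Let $\mathsf PF(\omega)=\int F(\omega,y)\,p_*(y|\omega)\,\nu(dy)$. Since $f_\theta$ is bounded and $\mathsf Pe^{f_\theta}=1$, we have
$$\mathbb Ee^{S_n(\theta)}=1,\qquad \mathrm{KL}(\theta)=\mathbb E|\mathsf Pf_\theta|=\mathbb E(e^{f_\theta}-1-f_\theta)\asymp\mathbb Ef_\theta^2.\tag{2}$$
Unless stated otherwise, the constants $c,C$ depend only on $\sigma,\rho,B$ and the constant $R$ of Section 3.

Blocking arguments would cost a factor $\log n$ in Bernstein's inequality. The next result avoids this loss. Part (i) is the classical argument of Doeblin and Fortet (1937).

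**Proposition 2.** *Let $F$ be real, with $\|F\|_\rho\le b$.*

*(i) There is $\gamma\in(0,1)$, depending only on $\rho$ and $B$, such that $[\mathsf P^jF]\le C\gamma^j[F]$ for all $j$.*

*(ii) Put $v=\mathbb EF^2+b\,\mathbb E|\mathsf PF|$ and $U=\sum_{k=1}^n(F_k-\mathbb EF)$. Then $\log\mathbb Ee^{\lambda U}\le C\lambda^2nv$ for $|\lambda|\le c/b$. Consequently, for $t>0$,*
$$\mathbb P\big[\,|U|>C(\sqrt{nvt}+bt)\,\big]\le2e^{-t}.$$

*Proof.* (i) Let $B'=B/(1-\rho)$. If $\omega,\omega'$ share their last $j$ entries, the conditional densities of the next $m$ observations have a log-ratio of modulus at most $B'\rho^j$. Hence
$$\mathrm{var}_j\mathsf P^mF\le\rho^{j+m}[F]+(1-e^{-B'\rho^j})\,\mathrm{var}_0F.$$
Put $c_0=e^{-B'}$ and $N(F)=\mathrm{var}_0F+c_0[F]/(2B')$, a seminorm equivalent to $[\cdot]$. Then $N(\mathsf P^mF)\le(1-c_0/2)\mathrm{var}_0F+2\rho^m[F]$. For a large fixed $m$ this is at most $(1-c_0/2)N(F)$, and we iterate.

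(ii) We first show that, for $\|G\|_\rho\le1$ and $|\lambda|\le c$,
$$z_n:=\mathbb E\exp\Big(\lambda\sum_{k=1}^nG_k\Big)\le\exp\big\{n(\lambda\mathbb EG+C\lambda^2\mathbb E|G|)\big\}.\tag{3}$$
Let $u_0=1$ and $u_{n+1}=\mathsf P(e^{\lambda G}u_n)$, so that $z_n=\mathbb Eu_n$. With $w=e^{\lambda G}-1$ we have $u_n=1+\sum_{k<n}\mathsf P^{n-k}(wu_k)$. Put $a_n=[u_n]/z_n$. Since $\|u_k\|_\rho\le z_k(1+2a_k)$ and $z_k\le e^{|\lambda|(n-k)}z_n$, part (i) gives
$$a_n\le C|\lambda|\sum_{k<n}(\gamma e^{|\lambda|})^{n-k}(1+2a_k).$$
For small $c$, induction yields $a_n\le C'|\lambda|\le1$. Then
$$z_{n+1}=z_n+\mathbb E[wu_n]\le z_n(1+\mathbb Ew+a_n\mathbb E|w|),$$
which proves (3).

Now scale so that $b=1$, and take $G=\mathsf PF+2\lambda\mathsf P(F^2)$. For $|\lambda|\le1/2$ we have $\mathsf Pe^{2\lambda F}\le e^{2\lambda G}$, so $\exp\{2\lambda\sum_k(F_k-G_{k-1})\}$ is a supermartingale. By Cauchy–Schwarz,
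$$\mathbb Ee^{\lambda\sum F_k}\le\big(\mathbb Ee^{2\lambda\sum G_k}\big)^{1/2}.$$
Apply (3) to a constant multiple of $G$, using $\mathbb EG=\mathbb EF+2\lambda\mathbb EF^2$ and $\mathbb E|G|\le v$. The tail bound follows by Chernoff's method. ∎

## 3. Uniform Bounds over a Model

**Definition 1.** *Let $R\ge1$ and $d\ge1$. A non-empty set $\Theta\subset\mathcal H$ is an $R$-analytic model of dimension $d$ if $\Theta=\varphi(T)$, where, for some norm on $\mathbb C^d$:*

- *$T$ is a subset of $\mathbb R^d$ contained in the unit ball;*
- *$\varphi$ is a holomorphic map from the $(1/R)$-neighbourhood of $T$ to $\mathbb B$, with $\|\varphi\|\le R$.*

The set $T$ is arbitrary, and $\varphi$ need not be injective. Every subset of $\mathcal H$ lying in a real affine space of dimension $d$ is $(5/\sigma)$-analytic: use the norm induced by $\mathbb B$. This covers finite HMMs and all linear expansions of $q$ and $g$. Log-linear expansions with bounded exponents are covered by using the supremum norm of the exponent. In both cases $R$ depends neither on the basis nor on $d$.

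The next proof uses Fekete points of higher degree as a norming set. This device is from approximation theory (Bloom et al., 2012; see also Bos, 2018).

**Proposition 3.** *There is a sequence $\epsilon_n\to0$, not depending on $d$, such that the following holds for $n\ge C$. Every non-empty subset $\Theta'$ of an $R$-analytic model of dimension $d$ contains a non-random finite set $\mathcal N$ with $\log|\mathcal N|\le(1+\epsilon_n)d\Lambda$ and*
$$\sup_{\Theta'}Z\le\max_{\mathcal N}Z+\epsilon_n\max_{\mathcal N}|Z|+8.\tag{4}$$
*This holds for every data sequence, and for each of $Z=\pm S_n$ and $Z=\pm(S_n+n\mathrm{KL})$.*

*Proof.* By Schwarz's lemma and Proposition 1, $z\mapsto f_{\varphi(z)}(\omega)$ is holomorphic and bounded by $C$ on the ball of radius $r_0=\delta/(2R^2)$ about any point of $T$. Cover $T$ by $(1+2e/r_0)^d$ balls of radius $r_0/e$ centred in $T$. On each ball, the Taylor polynomial of degree $L=\lceil\log n+C\rceil$ has error at most $1/n$, uniformly in $\omega$. So on each ball $Z\circ\varphi$ is within $2$ of a real polynomial $P$ of degree at most $L$.

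Let $T'$ be the part of $T\cap\varphi^{-1}(\Theta')$ in one ball, and put $k=\lceil\log^2L\rceil$. The polynomials of degree at most $kdL$, restricted to $T'$, form a space of dimension
$$N\le\binom{kdL+d}{d}\le\{e(kL+1)\}^d.$$
Fix a basis of this space. Choose $N$ points of $T'$ at which the modulus of the evaluation determinant is at least half its supremum. By Cramer's rule, the corresponding Lagrange functions are bounded by $2$ on $T'$. Interpolating $P^{kd}$ at these points $z_i$ gives
$$\sup_{T'}|P|\le(2N)^{1/(kd)}\max_i|P(z_i)|\le\{2e(kL+1)\}^{1/k}\max_i|P(z_i)|.$$
The last factor tends to $1$, uniformly in $d$.

Let $\mathcal N$ be the image under $\varphi$ of the points chosen in all the balls. Then $\log|\mathcal N|\le d(\Lambda+2\log\Lambda+C)$. To obtain (4), apply the last display to $P+\max_{\mathcal N}|Z|+2$, which is non-negative at the $z_i$. ∎

**Theorem 1.** *Let $\Theta$ be an $R$-analytic model of dimension $d$. Let $\varepsilon\in(0,1]$, $t\ge0$ and $H=d\Lambda+t$. For $n\ge n_0(\varepsilon)$, with probability at least $1-5e^{-t}$, all $\theta\in\Theta$ satisfy*
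$$|S_n(\theta)+n\mathrm{KL}(\theta)|\le\varepsilon n\mathrm{KL}(\theta)+C_\varepsilon H,\tag{5}$$
$$S_n(\theta)\le(1+\varepsilon)H-c\,\varepsilon n\mathrm{KL}(\theta).\tag{6}$$
*Neither $n_0$ nor the constants depend on $d$ or $t$.*

*Proof.* For $j\ge0$ let $\Theta^j=\{\theta\in\Theta:n\mathrm{KL}(\theta)\le2^jH\}$, ignoring empty sets. Let $\mathcal N_j\subset\Theta^j$ be given by Proposition 3. At each point of $\mathcal N_j$ apply Proposition 2(ii) to $f_\theta$, at level $\log|\mathcal N_j|+t+j\le2H+j$. By (2) and (4), outside an event of probability $\sum_j2e^{-t-j}\le4e^{-t}$,
$$\sup_{\Theta^j}|S_n+n\mathrm{KL}|\le C\big\{\sqrt{2^jH(2H+j)}+2H+j\big\}\le C'2^{2j/3}H\quad\text{for all }j.$$
Taking the least $j$ with $\theta\in\Theta^j$ proves (5), for all $\varepsilon$ at once.

By (5) with $\varepsilon=1/2$, there is a constant $j_0$ such that $S_n\le0$ outside $\Theta^{j_0}$ and $|S_n|\le CH$ on $\Theta^{j_0}$. Since $\mathbb Ee^{S_n(\theta)}=1$, we have $\max_{\mathcal N_{j_0}}S_n\le\log|\mathcal N_{j_0}|+t$ outside an event of probability $e^{-t}$. So (4) gives
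$$\sup_\Theta S_n\le(1+C\epsilon_n)H+8\le(1+\varepsilon/2)H$$
for large $n$. Average this bound with $S_n\le-n\mathrm{KL}/2+CH$, giving the latter a weight equal to a small multiple of $\varepsilon$. This proves (6). ∎

## 4. HQ and BIC Risk Properties

Consider a finite or countable list of $R$-analytic models $\Theta_m$ of dimensions $d_m$. The list may depend on $n$. Let $\hat\theta_m$ maximise $\ell_n$ on $\Theta_m$, let $\hat m$ minimise
$$\mathrm{IC}_n(m)=-\ell_n(\hat\theta_m)+\mathrm{pen}_n(m),$$
and put $\hat\theta=\hat\theta_{\hat m}$. Any measurable choices within $1$ of the optimum may be used.

**Theorem 2.** *Let $w_m\ge0$ satisfy $\sum_me^{-w_m}\le1$. Let $\varepsilon\in(0,1]$, and suppose that $\mathrm{pen}_n(m)\ge(1+2\varepsilon)(d_m\Lambda+w_m)$ for all $m$. Then, for $n\ge n_0(\varepsilon)$,*
$$\mathbb E\big[n\mathrm{KL}(\hat\theta)+\mathrm{pen}_n(\hat m)\big]\le\frac C\varepsilon\,\inf_m\big\{n\mathrm{KL}(\Theta_m)+\mathrm{pen}_n(m)\big\}.\tag{7}$$
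*If the $d_m$ are distinct, this applies for large $n$ to BIC and to $\mathrm{HQ}_h$ for every $h>1$. In particular,*
$$\mathbb E\,\mathrm{KL}(\hat\theta_{\mathrm{HQ}_h})\le C_h\inf_m\Big\{\mathrm{KL}(\Theta_m)+\frac{d_m\log\log n}{n}\Big\}.\tag{8}$$

*Proof.* Apply (6) to each $\Theta_m$ at level $w_m+t$. With probability at least $1-5e^{-t}$,
$$S_n(\hat\theta)\le(1-\varepsilon/3)\,\mathrm{pen}_n(\hat m)+2t-c\,\varepsilon n\mathrm{KL}(\hat\theta).$$
Fix $m$ and $\theta\in\Theta_m$. By (1), $S_n(\hat\theta)-\mathrm{pen}_n(\hat m)\ge S_n(\theta)-\mathrm{pen}_n(m)-C$. So on the same event
$$c\,\varepsilon n\mathrm{KL}(\hat\theta)+\tfrac\varepsilon3\,\mathrm{pen}_n(\hat m)+S_n(\theta)\le\mathrm{pen}_n(m)+C+2t.$$
Integrate this tail bound over $t$, and use $\mathbb ES_n(\theta)=-n\mathrm{KL}(\theta)$. This proves (7). For distinct dimensions take $w_m=d_m$. ∎

The threshold $h=1$ is exact.

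**Proposition 4.** *For $h\le1$, no constant $C_h$ makes (8) valid for all lists of $2$-analytic models and all large $n$.*

*Proof.* Let $\mathsf X$ be a point, and let the data be independent and uniform on $[0,1]$. Fix $d\ge2$, and put $L=\lfloor\log n/\Lambda^2\rfloor$ and $a=\sqrt{2\Lambda/n}$. Take distinct Rademacher functions $\xi_{jl}$ for $j\le d$, $l\le L$. Let $B_l$ be the Lagrange polynomials for the nodes $1/L,\dots,L/L$, and define
$$g_z(y)=\prod_{j=1}^d\Big(1+a\sum_{l=1}^LB_l(z_j)\,\xi_{jl}(y)\Big).$$
For $|z_j|\le2$ we have $\sum_l|B_l(z_j)|\le L(3L)^L=n^{o(1)}$. So for large $n$ the densities $g_z$, with each $z_j$ a node, form a $2$-analytic model $\Theta_2$ of dimension $d$. Each of them has $n\mathrm{KL}=-\frac{nd}2\log(1-a^2)\sim d\Lambda$.

The sums $\sum_k\xi_{jl}(y_k)$ are independent simple random walks, and $\log L\sim\Lambda$. By the moderate deviation estimate for the binomial law, their maximum over $l$ is $(1+o_P(1))\sqrt{2n\Lambda}$. Hence
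$$\max_{\Theta_2}\ell_n=(1+o_P(1))\,d\,\big(a\sqrt{2n\Lambda}-\Lambda\big)=(1+o_P(1))\,d\Lambda.$$
Let $\Theta_1$ consist of the true law alone, with $d_1=1$. The two penalties differ by at most $(d-1)\Lambda$, so $\Theta_2$ is selected with probability tending to one. Then (8) forces $C_h\ge d$, and $d$ was arbitrary. ∎

## 5. AIC under Model-Correctness and Stability

### 5.1 Asymptotic Efficiency

**Assumption 2.** *The data come from the stationary HMM $\theta_*$, which lies in a real affine space $\mathbb A\subset\mathbb B$. The models are non-empty sets $\Theta_m=A_m\cap\mathcal U$. Here $A_1\subset A_2\subset\cdots\subset\mathbb A$ are affine spaces of dimensions $1\le d_1<d_2<\cdots$, and for some $\varepsilon_0>0$,*
$$\{\theta\in\mathbb A:\|\theta-\theta_*\|\le\varepsilon_0\}\subset\mathcal U\subset\mathcal H.$$

At sample size $n$ we compare the models $m\le m_n$. Put
$$D_n=d_{m_n},\qquad r_n=\frac{D_n\log n}n,\qquad \mathcal R_n(m)=\mathrm{KL}(\Theta_m)+\frac{d_m}{2n},$$
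and $\Theta^\circ=\{\theta\in\Theta_{m_n}:\mathrm{KL}(\theta)\le r_n\}$.

**Assumption 3.** *We have $r_n\le1$ and $\mathrm{KL}(\Theta_{m_n})\le D_n/n$. Every $\theta\in\Theta^\circ$ satisfies $\|\theta-\theta_*\|^2\le\sqrt{\mathrm{KL}(\theta)}/\log n$.*

The last condition says that the law of the data determines the parameter, with Hölder exponent slightly better than $1/2$. It allows the Fisher information to degenerate as $m$ grows.

**Theorem 3.** *Let $\varepsilon>0$. There are $C_\varepsilon$ and $n_0$, depending only on $\varepsilon,\sigma,\varepsilon_0$, such that under Assumptions 2–3, for $n\ge n_0$ and with probability at least $1-\varepsilon$,*
$$\mathrm{KL}(\hat\theta_{\mathrm{AIC}})\le(1+\varepsilon)\min_{m\le m_n}\min\{\mathrm{KL}(\hat\theta_m),\,\mathcal R_n(m)\}+C_\varepsilon/n.$$
*If moreover $\mathrm{KL}(\Theta_m)>0$ for all $m$, then $\mathrm{KL}(\hat\theta_{\mathrm{AIC}})/\min_{m\le m_n}\mathrm{KL}(\hat\theta_m)\to1$ in probability.*

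*Proof.* The outline is that of Shibata (1980). Throughout, $n$ is large and $o(1)$ terms are uniform.

Write $u=\theta-\theta_*$. Let $s_u$ be the derivative of $f_\theta$ at $\theta_*$ in direction $u$. Put $e_\theta=f_\theta-s_u$, and let $\langle u,v\rangle=\mathbb E\,s_us_v$, with seminorm $|\cdot|$. Differentiating $\mathsf Pe^{f_\theta}=1$ gives $\mathsf Ps_u=0$. By Proposition 1, Cauchy's estimates and (2), for $\theta\in\mathbb A$ near $\theta_*$,
$$\|s_u\|_\rho\le C\|u\|,\qquad\|e_\theta\|_\rho\le C\|u\|^2,\qquad\big|\sqrt{2\mathrm{KL}(\theta)}-|u|\big|\le C\|u\|^2.\tag{9}$$
In particular, $|u|^2=(2+o(1))\mathrm{KL}(\theta)$ on $\Theta^\circ$.

*Step 1: the Fisher ellipsoid lies in the model.* Let $E=\{\theta\in A_{m_n}:|u|^2\le r_n\}$. Let $E'$ be its closed subset where $\|u\|^2\le\sqrt{r_n}/\log n$. A point of $\Theta_{m_n}$ with $\mathrm{KL}\le2D_n/n$ belongs to $E'$ and has $|u|\le\sqrt{r_n}/2$.

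Suppose $\theta\in E$ and $\|u\|^2<2\sqrt{r_n}/\log n$. Then $\theta\in\mathcal U$, and (9) gives $\mathrm{KL}(\theta)\le r_n$. So $\theta\in\Theta^\circ$, and Assumption 3 gives $\theta\in E'$. Thus $E'$ is non-empty, open and closed in the convex set $E$, and $E=E'\subset\Theta^\circ$.

Let $V_m$ be the direction space of $A_m$. Since $E$ contains a Fisher ball of radius $\sqrt{r_n}/2$ in $A_{m_n}$, every $v\in V_{m_n}$ satisfies
$$\|v\|\le4r_n^{-1/4}(\log n)^{-1/2}|v|\le n^{1/4}|v|.\tag{10}$$

*Step 2: localisation.* By (5), with probability $1-o(1)$ we have $|S_n+n\mathrm{KL}|\le n\mathrm{KL}/2+CD_n\Lambda$ on $\Theta_{m_n}$. Call $m$ relevant if $n\mathrm{KL}(\Theta_m)\le D_n\sqrt{\log n}$. For relevant $m$,
$$n\mathrm{KL}(\hat\theta_m)\le3n\mathrm{KL}(\Theta_m)+CD_n\Lambda,$$
so $\hat\theta_m\in\Theta^\circ$. Since $\Lambda=o(\sqrt{\log n})$, any other $m$ has a larger AIC, a larger loss and a larger $\mathcal R_n$ than $m_n$. We therefore consider only relevant $m$.

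*Step 3: quadratic expansion.* Take a $(1/n)$-net of $\Theta^\circ\cap\Theta_m$ for $\|\cdot\|$, with at most $n^{2d_m}$ points. At each point apply Proposition 2(ii) to $e_\theta$, with $b=C\sqrt{\mathrm{KL}(\theta)}/\log n$, $v\le2b^2$ and $t=3d_m\log n\le3n$. Passing from the net to all points costs $O(1)$. So with probability $1-o(1)$, for all $m$ and all $\theta\in\Theta^\circ\cap\Theta_m$,
$$\Big|\sum_k\{(e_\theta)_k-\mathbb Ee_\theta\}\Big|\le C\sqrt{d_m(n\mathrm{KL}(\theta)+1)/\log n}+C.$$

Let $\theta_*+b_m$ be the point of $A_m$ closest to $\theta_*$ for $|\cdot|$. By Step 1 it lies in $\Theta^\circ$, and $|b_m|^2=(2+o(1))\mathrm{KL}(\Theta_m)$. Put $W(u)=\sum_k(s_u)_k$. Define $\hat v_m\in V_m$ by $W(v)=n\langle\hat v_m,v\rangle$ for $v\in V_m$, and put $\chi_m=n|\hat v_m|^2$. Since $\mathbb Ee_\theta=-\mathrm{KL}(\theta)$, for $\theta=\theta_*+b_m+v$ in $\Theta^\circ\cap\Theta_m$ we obtain
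$$S_n(\theta)=W(b_m)-\tfrac n2|b_m|^2+\tfrac12\chi_m-\tfrac n2|v-\hat v_m|^2+o(1)(n|u|^2+d_m)+O(1).\tag{11}$$

*Step 4: the random terms.* Write $a\approx a'$ if $|a-a'|\le C\varepsilon n\mathcal R_n(m)+C_\varepsilon$. We claim that, with probability at least $1-\varepsilon$, $W(b_m)\approx0$ and $\chi_m\approx d_m$ for all $m$. The first claim follows from Proposition 2(ii) at levels $\varepsilon^2d_m+t_0$, with $t_0$ large.

For the second, take an orthonormal basis $v_1,v_2,\dots$ of $V_{m_n}$ adapted to the nested spaces $V_m$. Fix $d\le D_n$, and put
$$\xi=(s_{v_1},\dots,s_{v_d}),\qquad M_k=\sum_{i=1}^k\xi_i,\qquad\chi(d)=|M_n|^2/n.$$
Then $\chi_m=\chi(d_m)$, $\mathbb E\chi(d)=d$, and
$$n\chi(d)=\sum_k|\xi_k|^2+2\sum_kM_{k-1}\cdot\xi_k.$$
By (9) and (10), $\|a\cdot\xi\|_\rho\le Cn^{1/4}$ for unit vectors $a$, so $\||\xi|^2\|_\rho\le C\sqrt n$. By Proposition 2(i), the first sum has variance at most $Cn^{3/2}d$.

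The second sum is a martingale. Put $J=\lceil C\log n\rceil$ and $i=\max(k-J,0)$. If $i>0$, Proposition 2(i) gives $\mathbb E[(a\cdot\xi_k)^2\,|\,y_{-\infty:i}]\le2|a|^2$ for every $a$. Splitting $M_{k-1}$ at time $i$ yields
$$\mathbb E(M_{k-1}\cdot\xi_k)^2\le4nd+C\sqrt n\,Jd\le Cnd.$$
Hence $\mathrm{Var}\,\chi(d)\le Cd$, and $\mathbb P[\,|\chi(d)-d|>\varepsilon d+t_0]\le Cd/(\varepsilon d+t_0)^2$. Sum this over $d=\lceil(1+\varepsilon)^j\rceil\le D_n$ and $d=D_n$. The sum is small for large $t_0$. Monotonicity of $\chi(\cdot)$ handles the remaining $d$.

*Step 5: conclusion.* By Step 4, $\theta_*+b_m+\hat v_m$ lies in $E$, hence in $\Theta^\circ\cap\Theta_m$. Compare (11) at this point and at $\hat\theta_m=\theta_*+b_m+v$, using (1). This gives $n|v-\hat v_m|^2\le o(1)\,n\mathcal R_n(m)+C_\varepsilon$. Therefore
$$n\mathrm{KL}(\hat\theta_m)\approx\tfrac n2|b_m|^2+\tfrac12\chi_m\approx n\mathcal R_n(m),\qquad d_m-S_n(\hat\theta_m)\approx n\mathcal R_n(m).$$
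By (1), $d_m-S_n(\hat\theta_m)$ equals AIC up to a term free of $m$ and a bounded error. Rescaling $\varepsilon$ proves the first assertion. If $\mathrm{KL}(\Theta_m)>0$ for all $m$, then $n\min_m\mathcal R_n(m)\to\infty$, and the second assertion follows. ∎

### 5.2 Verification of Stability

In this subsection constants may also depend on the fixed parameters of the examples. Let $p^{(j)}_\theta$ be the stationary density of $j$ consecutive observations.

**Proposition 5.** *Let Assumption 2 hold.*

*(i) Suppose that for some $\kappa>0$ and $s>2\kappa$, for all $m$, all $\theta\in\Theta_m$ and all real $d\ge d_m$,*
$$\mathrm{KL}(\Theta_m)\le Cd_m^{-2s},\qquad\|\theta-\theta_*\|\le Cd^\kappa\big(\sqrt{\mathrm{KL}(\theta)}+d^{-s}\big).\tag{12}$$
*If $D_n\asymp n^{1/(4\kappa+1)}(\log n)^{-4}$, then Assumption 3 holds for large $n$.*

*(ii) For all $\theta\in\mathcal H$ and $j\le3$,*
$$c\,\|p^{(j)}_\theta-p^{(j)}_{\theta_*}\|_{L^2}^2\le\mathrm{KL}(\theta)\le C\|\theta-\theta_*\|^2.$$

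*Proof.* (i) The bias condition holds because $2s+1>4\kappa+1$. For $\theta\in\Theta^\circ$ take $d=\max\{D_n,\mathrm{KL}(\theta)^{-1/(2s)}\}$, letting $d\to\infty$ if $\mathrm{KL}(\theta)=0$. Then
$$\|\theta-\theta_*\|^2\le Cd^{2\kappa}\mathrm{KL}(\theta)\le C\max\big\{D_n^{2\kappa}\sqrt{r_n},\ r_n^{1/2-\kappa/s}\big\}\sqrt{\mathrm{KL}(\theta)}.$$
The maximum is $o(1/\log n)$.

(ii) The upper bound follows from Proposition 1 and (2). For the lower bound it suffices to take $j=3$. Let $F=p^{(3)}_{\theta_*}-p^{(3)}_\theta$, viewed as a function of the last three entries of $\omega$. Let $\mathsf P_\theta$ be the operator $\mathsf P$ for the law $\theta$, and put $G^i=\mathsf P_\theta^iF$. By Proposition 2(i), $G^i\to\mathbb E_\theta F$ uniformly. Hence
$$\|F\|_{L^2}^2=\mathbb EF-\mathbb E_\theta F=\sum_{i\ge0}\mathbb E[(1-e^{f_\theta})G^i]\le C\sqrt{\mathrm{KL}(\theta)}\sum_{i\ge0}(\mathrm{Var}\,G^i)^{1/2}.$$
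The conditional densities are bounded in $\|\cdot\|_\rho$. So $\mathbb E(G^i)^2\le C\|F\|_{L^2}^2$ for $i\le2$, and $\|G^3\|_\rho\le C\|F\|_{L^2}$. The later terms decay geometrically by Proposition 2(i). Thus the last sum is at most $C\|F\|_{L^2}$. ∎

Our first example has a continuous state space and is ill-posed. Let $\mathsf X=\mathsf Y$ be the circle with its uniform law. Let $y_k$ be $x_k$ plus noise of known density, whose $j$th Fourier coefficient has modulus at least $c(1+|j|)^{-a}$. Let $\Theta_m$ consist of the elements of $\mathcal H$ with this emission density for which $q$ is a trigonometric polynomial of degree at most $m$ in each variable.

**Corollary 1.** *Suppose $2\sigma\le q_*\le1/(2\sigma)$, and $q_*$ is Hölder of order $2s$ with $s>2a+1$. Then Theorem 3 applies with $D_n\asymp n^{1/(4a+3)}(\log n)^{-4}$.*

*Proof.* Take $\mathcal U=\mathcal H$, and let $\mathbb A$ consist of the real normalised $q$, with $g$ fixed. Here $d_m\asymp m^2$, so Jackson's theorem and Proposition 5(ii) give the bias bound in (12).

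For $\theta\in\Theta_m$ the invariant density $\pi$ has degree at most $m$, so $w(x,x')=\pi(x)q(x'|x)$ has degree at most $2m$. For $M\ge m$, let $\mathsf V$ be the de la Vallée Poussin operator that reproduces degree $2M$ and has range in degree $4M$. Then $w-w_*=\mathsf V(w-w_*)+O(M^{-2s})$ uniformly. Since $p_\theta^{(2)}$ is the convolution of $w$ with the noise density in each variable, Cauchy–Schwarz gives
$$\sup|\mathsf V(w-w_*)|\le CM^{2a+1}\|p^{(2)}_\theta-p^{(2)}_{\theta_*}\|_{L^2}.$$
Also $\sup|q-q_*|\le C\sup|w-w_*|$. This proves (12) with $d\asymp M^2$ and $\kappa=a+1/2$. ∎

Our second example is the *standard sieve*. Let $\mathsf X=\{1,\dots,K\}$, $K\ge2$, and $\mathsf Y=[0,1]$ carry their uniform laws, and let $\sigma=1/4$. Let $\Theta_m$ consist of all $\theta\in\mathcal H$ whose emission densities are polynomials of degree at most $r$ on each of $2^m$ equal bins. Thus
$$d_m=K(K-1)+K\{(r+1)2^m-1\}.$$
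Let $\mathcal C_s$ be the class of HMMs with $1/2\le q\le2$ and Hölder norms $\|g(\cdot|x)-1\|_{C^s}\le1/2$. Let $\mathcal C_{s,\tau}$ be the subclass in which the transition matrix and the Gram matrix of the emission densities both have determinant at least $\tau$ in modulus.

For $s\le r+1$, piecewise polynomial approximation and Proposition 5(ii) give
$$\mathrm{KL}(\Theta_m)\le Cd_m^{-2s},\quad\text{uniformly over }\theta_*\in\mathcal C_s.\tag{13}$$

**Corollary 2.** *Let $1<s\le r+1$, let $\tau>0$ be small, and take $D_n\asymp n^{1/3}(\log n)^{-4}$.*

*(i) Theorem 3 applies uniformly over $\mathcal C_{s,\tau}$. The loss of AIC is $O_P(n^{-2s/(2s+1)})$ uniformly over this class, and no $\mathcal H$-valued estimator has a better rate.*

*(ii) For each large $n$ there is $\theta_*\in\mathcal C_{s,\tau}$ at which the loss of BIC exceeds $c(\log n/n)^{2s/(2s+1)}$ with probability at least $1/2$.*

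*Proof.* Let $\mathrm{dist}$ be the $L^2$ distance between parameters, minimised over relabellings of the states. We first show that
$$\mathrm{dist}(\theta,\theta_*)\le C\|p^{(3)}_\theta-p^{(3)}_{\theta_*}\|_{L^2}\le C'\sqrt{\mathrm{KL}(\theta)},\qquad\theta\in\mathcal H,\ \theta_*\in\mathcal C_{s,\tau}.\tag{14}$$
An inequality of this type is due to De Castro et al. (2016). Write $g_x=g(\cdot|x)$, and let $Q$ and $\pi$ be the transition matrix and its invariant law. Then
$$p^{(3)}_\theta=\sum_xa_x\otimes g_x\otimes c_x,\qquad a_x=\sum_{x'}\pi(x')Q(x',x)g_{x'},\quad c_x=\sum_{x'}Q(x,x')g_{x'}.$$
At $\theta_*$ each of the three families is linearly independent. Such a decomposition is unique among $K$-term decompositions, up to permutation and scaling (Kruskal, 1977). The normalisation $\int g_x=1$ and the pair marginal then identify $\theta_*$ up to relabelling.

The differential of $\theta\mapsto p_\theta^{(3)}$ at $\theta_*$ is also injective. Indeed, suppose it vanishes in some direction. Applying the dual functionals of $a_x$ and $c_x$ in the outer variables shows that $\dot g_x$ is a multiple of $g_x$. Since $\int\dot g_x=0$, we get $\dot g_x=0$, and the pair marginal then gives $\dot Q=0$.

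Finally, the emission densities of $\theta$ and $\theta_*$, together with the constant function, embed isometrically in $\mathbb R^{2K+1}$. So the pairs $(\theta,\theta_*)$ range over a fixed compact set, on which both facts remain true. A sequence violating the first inequality in (14) would, in the limit, contradict one of them. The second inequality is Proposition 5(ii).

(i) Let $\mathbb A$ consist of all real normalised pairs. Let $\mathcal U$ be the set of $\theta\in\mathcal H$ that are at least as close to $\theta_*$ in $\|\cdot\|$ as all their relabellings. Restricting the models to $\mathcal U$ changes no likelihood and no loss, and Assumption 2 holds with a uniform $\varepsilon_0$. Project on a dyadic partition with about $d\ge d_m$ bins. For $\theta\in\Theta_m$ this gives
$$\sup|g_x-g_{*,x}|\le C\sqrt d\,\|g_x-g_{*,x}\|_{L^2}+Cd^{-s}.$$
With (13) and (14), this is (12) for $\kappa=1/2$. Also $\min_m\mathcal R_n(m)\le Cn^{-2s/(2s+1)}$.

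For the lower bound, fix $\theta_0$ satisfying the inequalities that define $\mathcal C_{s,\tau}$ strictly. Perturb its first emission density by $M\asymp n^{1/(2s+1)}$ disjoint mean-zero bumps of heights $\pm cM^{-s}$. The divergence between two resulting laws of $y_{1:n}$ is at most that for the complete data, which is at most $Cc^2nM^{-2s}$. The Varshamov–Gilbert bound and Fano's lemma (Tsybakov, 2009, Ch. 2), together with (14), give the stated rate.

(ii) By (7), (13) and Markov's inequality, there is a power of two $M\asymp(n/\log n)^{1/(2s+1)}$ such that BIC uses at most $M$ bins with probability at least $1/2$, for every $\theta_*\in\mathcal C_s$. Add $\pm cM^{-s}\sin(2\pi My)$ to the first emission density of $\theta_0$. For one of the signs, the result is at $L^2$ distance at least $c'M^{-s}$ from the piecewise polynomials on $M$ bins. Apply (14). ∎

## 6. AIC without Stability

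We keep the standard sieve and drop the non-degeneracy condition. Let $\mathbb P_0$ be the law of independent uniform observations, which belongs to every $\mathcal C_s$. Let $\mathrm{KL}_0$ be the loss when $\mathbb P_0$ is true.

### 6.1 Hiding a Tensor in an HMM

We build HMMs that differ from $\mathbb P_0$ through a single rank-one tensor of order $p=K/4$. The construction is related to the parity models of Mossel and Roch (2005). The second moment calculation follows the approach used for spiked tensors by Montanari et al. (2015) and Perry et al. (2020).

**Proposition 6.** *Let $K=4p$ exceed an absolute constant $K_0$, let $M=2^m\ge4$, and let $n\ge MK^K$. Put $\beta=pM(\log p)/20$ and $w=(2^p\beta/n)^{1/2}$. There is a family $\theta_\alpha\in\Theta_m$, with stationary laws $\mathbb P_\alpha$, and a prior on $\alpha$, such that the following hold with absolute constants.*

*(i) $|p_{\theta_\alpha}-1|\le2w$ and $n\mathrm{KL}_0(\theta_\alpha)\asymp\beta$.*

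*(ii) The prior mixture $\bar{\mathbb P}$ of the laws of $y_{1:n}$ is within $1/10$ of $\mathbb P_0$ in total variation.*

*(iii) $\mathbb P_0[\max_\alpha\ell_n(\theta_\alpha)\ge c\beta]\ge4/5$.*

*Proof.* Group the bins in fours. Let $\alpha_{ij}$, for $i\le p$ and $j\le M/4$, be $N=pM/4$ independent uniform angles. Let $\psi_i$ take the values $\cos\alpha_{ij},\sin\alpha_{ij},-\cos\alpha_{ij},-\sin\alpha_{ij}$ on the $j$th group. Then $\int\psi_i=0$ and $\int\psi_i^2=1/2$.

Label the states $x=(i,u,v)\in\{1,\dots,p\}\times\{\pm1\}^2$. Put $a=wK^p/2$, which is at most $1$ because $n\ge MK^K$. Define
$$q(x'|x)=1+\tfrac12vu'\,\mathbf 1\{i'=i+1\},\qquad g(y|x)=1+\tfrac12\zeta(x)\psi_i(y),$$
where $\zeta=av$ if $i=1$, $\zeta=u$ if $i=p$, and $\zeta=uv$ otherwise. The uniform law is invariant.

Expand the product of all factors $q$ and $g$, and average over the states. A term survives only if every sign occurs to an even power. A selected emission factor therefore requires its right transition factor alone if $i=1$, its left one alone if $i=p$, and both otherwise. An unselected emission factor allows neither. So the selected times form disjoint runs labelled $1,\dots,p$, each with coefficient $a\,p^{-p}2^{1-2p}=w$. With $\Psi=\psi_1\otimes\cdots\otimes\psi_p$, the likelihood is exactly
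$$L_n(\alpha)=\sum_{\mathcal I}\ \prod_{I\in\mathcal I}w\,\Psi(y_I),\tag{15}$$
where $\mathcal I$ ranges over collections of disjoint intervals of length $p$ in $\{1,\dots,n\}$.

(i) By (15), $L_k=1$ for $k<p$, and $L_k=L_{k-1}+w\Psi_kL_{k-p}$ afterwards, where $\Psi_k=\Psi(y_{k-p+1:k})$. Since $pw\le1/4$, induction gives
$$\tfrac12w|\Psi_k|\le|L_k/L_{k-1}-1|\le2w|\Psi_k|.$$
These bounds pass to the limit $p_{\theta_\alpha}$. Now use (2) and $\mathbb E_0\Psi^2=2^{-p}$.

(ii) Let $\alpha'$ be an independent copy of $\alpha$. Put $z_i=\frac4M\sum_j\cos(\alpha_{ij}-\alpha'_{ij})$ and $Z=\frac1p\sum_iz_i^2$. In $\mathbb E_0[L_n(\alpha)L_n(\alpha')]$, two collections contribute only if they have the same union, and then they coincide. Hence
$$\mathbb E_0[L_n(\alpha)L_n(\alpha')]\le\Big(1+w^22^{-p}\prod_i|z_i|\Big)^n\le\exp(\beta Z^{p/2}).$$
It suffices to show that the prior mean of the right side tends to $1$ as $p\to\infty$, uniformly in $M$. Note that $\beta=(N\log p)/5$.

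By Hoeffding's lemma $z_i$ is sub-Gaussian with variance factor $4/M$, so $\mathbb Ee^{NZ/4}\le2^{p/2}$. On $\{Z\le1-p^{-1/2}\}$ we have $\beta Z^{p/2}\le t_pNZ/4$, where $t_p=(1-p^{-1/2})^{p/2-1}\log p$. By Jensen's inequality this event contributes at most $2^{pt_p/2}$, which tends to $1$.

On the complement, $\sum_i(1-|z_i|)<\sqrt p$. The $z_i$ are independent and symmetric. A union bound over their signs and Chernoff's bound show that this event has probability at most
$$2^p\,\mathbb P\Big[\sum_{i,j}(1-\cos\alpha_{ij})<N/\sqrt p\Big]\le2^p\Big(e\,\mathbb Ee^{-\sqrt p(1-\cos\alpha_{11})}\Big)^N\le(Cp^{-1/4})^N.$$
Since $e^\beta=p^{N/5}$, it contributes at most $(Cp^{-1/20})^N$, which tends to $0$.

(iii) By (1), part (i) and Proposition 2(ii), $\mathbb E_0L_n(\alpha)^\lambda\le Ce^{-2c\beta}$ for a small absolute $\lambda\in(0,1)$. So
$$\mathbb P_\alpha[L_n(\alpha)\le e^{c\beta}]\le e^{c\beta}\,\mathbb E_0L_n(\alpha)^\lambda\le1/10$$
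for large $K_0$. The event in (iii) thus has $\bar{\mathbb P}$-probability at least $9/10$. Apply (ii). ∎

### 6.2 Failure of AIC

**Theorem 4.** *Fix $r\ge0$ and $A>0$, and let $K$ be a sufficiently large fixed multiple of $4$. On the standard sieve use the penalty $Ad_m$ for $m\le m_n$, where $M=2^{m_n}\to\infty$ and $M\le n/K^K$. Then*
$$\liminf_n\ \mathbb P_0\Big[\mathrm{KL}_0(\hat\theta)\ge\frac Mn\,e^{-\Lambda^4}\Big]\ge\frac45.$$

*Proof.* For large $n$ we have $D_n\le(r+2)KM$, whereas $\beta$ is of order $KM\log K$. Choose $K$ so that $c\beta\ge A(r+2)KM+2M$. By Proposition 6(iii) and (1), $S_n(\hat\theta)\ge M$ with probability at least $4/5$. It remains to show that $\sup_{\Theta'}S_n<M$ with probability tending to one, where
$$\Theta'=\{\theta\in\Theta_{m_n}:n\mathrm{KL}_0(\theta)\le Me^{-\Lambda^4}\}.$$

Fix $\theta\in\Theta'$. Put $J=\lceil\Lambda\rceil$ and $t=3D_n\Lambda=O(M\Lambda)$. Write $f_\theta=F'+F''$, where $F'$ is the conditional mean of $f_\theta$ given the last $J$ observations.

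We have $\|F''\|_{\sqrt\rho}\le C\rho^{J/2}$. By independence, $\mathsf PF'$ is a conditional mean of $\mathsf Pf_\theta$. So (2) shows that the quantity $v$ for $F''$ is at most $C\,\mathrm{KL}_0(\theta)$. Apply Proposition 2(ii) with $\sqrt\rho$ in place of $\rho$. Outside an event of probability $2e^{-t}$, the centred sum of $F''$ has modulus at most
$$C\big(\sqrt{Me^{-\Lambda^4}t}+\rho^{J/2}t\big)=o(M).$$

The variables $F'_k$ are bounded, and independent within each residue class modulo $J$. Hölder's inequality gives, for all real $\lambda$,
$$\log\mathbb E_0\exp\Big\{\lambda\sum_k(F'_k-\mathbb E_0F')\Big\}\le Cn\mathrm{KL}_0(\theta)\,e^{C|\lambda|J}.$$
For $\lambda=\pm\Lambda^2$ the right side is $o(M)$. So outside an event of probability $2e^{-t}$, the centred sum of $F'$ has modulus at most $(t+o(M))/\Lambda^2=o(M)$.

Take a union bound over the set $\mathcal N\subset\Theta'$ of Proposition 3, which has at most $e^{2t/3}$ points. By (4), $\sup_{\Theta'}(S_n+n\mathrm{KL}_0)=o(M)$ with probability tending to one. ∎

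Note that $e^{-\Lambda^4}=n^{-o(1)}$. Take $A=1$, $1<s\le r+1$, and the list of models of Corollary 2. The maximal risk of AIC over $\mathcal C_s$ is then at least $n^{-2/3-o(1)}$. By Theorem 2 and (13), the maximal risks of BIC and of $\mathrm{HQ}_h$, $h>1$, are at most
$$C\Big(\frac{\log n}n\Big)^{2s/(2s+1)}\quad\text{and}\quad C\Big(\frac{\log\log n}n\Big)^{2s/(2s+1)}.$$
So AIC is not minimax-rate optimal, and is worse than BIC by a power of $n$. If the list extends to $M\asymp n$, these two bounds still hold, while the risk of AIC is at least $n^{-o(1)}$.

**Remark 1.** Excluding singular true parameters does not help. For fixed $n$, the law of $y_{1:n}$ is continuous in $\theta_*$. By Proposition 1 so is $\mathrm{KL}(\theta)$, uniformly in $\theta\in\mathcal H$. The set $\bigcup_{\tau>0}\mathcal C_{s,\tau}$ accumulates at $q=g=1$. Hence the lower bound also holds for the maximal risk over this set of identifiable parameters.

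### 6.3 A Lower Bound for All Estimators

For $r=0$, the model $\Theta_m$ consists of the $K$-state HMMs in $\mathcal H$ on an alphabet of $M=2^m$ letters.

**Theorem 5.** *Let $r=0$, and let $K$ be a multiple of $4$ exceeding an absolute constant. Suppose $K\le M\le\sqrt n$ and $K^K\le\sqrt n$. Then, with absolute constants and the infimum over all $\mathcal H$-valued estimators,*
$$c\,\frac{d_m\log K}n\le\inf_{\tilde\theta}\sup_{\theta_*\in\Theta_m}\mathbb E\,\mathrm{KL}(\tilde\theta)\le C\,\frac{d_m\log\log n}n.$$
*In particular, if $K\ge\sqrt{\log n}$, the minimax risk has exact order $d_m\log\log n/n$, and the MLE attains this order.*

*Proof.* The upper bound is Theorem 2 for a single model. For the lower bound, let $\mathrm{KL}_\alpha$ be the loss when $\theta_\alpha$ is true.

For $\theta\in\mathcal H$, the function $G=(\log p_\theta-\log p_{\theta_\alpha})^2$ has $\|G\|_\rho\le C$. It is therefore within $1/n$ of a non-negative function of the last $J=\lceil C\log n\rceil$ observations. The hypotheses give $w^2\le n^{-1/4}$. So the density of $J$ consecutive observations under $\mathbb P_\alpha$ is at least $(1-2w)^J\ge1/2$, and $\mathbb E_0G\le2\mathbb E_\alpha G+3/n$. By (2) and Proposition 6(i),
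$$\frac{c\beta}n\le\mathbb E_0(\log p_{\theta_\alpha})^2\le2\mathbb E_0(\log p_\theta)^2+2\mathbb E_0G\le C\Big\{\mathrm{KL}_0(\theta)+\mathrm{KL}_\alpha(\theta)+\frac1n\Big\}.$$
Since $\beta$ is large, $\mathrm{KL}_0(\theta)+\mathrm{KL}_\alpha(\theta)\ge2c'\beta/n$ for all $\theta$ and $\alpha$.

Let $\mathcal E=\{\mathrm{KL}_0(\tilde\theta)\ge c'\beta/n\}$. On its complement, $\mathrm{KL}_\alpha(\tilde\theta)\ge c'\beta/n$ for every $\alpha$. Proposition 6(ii) gives $\mathbb P_0[\mathcal E]+\bar{\mathbb P}[\mathcal E^c]\ge9/10$. Finally, $d_m\le2KM$, so $\beta\ge c\,d_m\log K$. ∎

## 7. Conclusions and Remarks

The conjecture of Yonekura et al. (2021) holds for stably identifiable HMMs and fails in general. The failure occurs because a hidden chain can multiply many emission densities together. A model with $d$ parameters can then overfit by far more than the $d/2$ that AIC anticipates. The worst case is $(1+o(1))\,d\log\log n$, which is the Hannan–Quinn penalty with its classical constant.

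All our results use the two-sided bounds that define $\mathcal H$. These exclude non-compact models such as stochastic volatility, and Gaussian emissions with unknown means on the real line. The positive results for AIC hold in probability, whereas Theorems 2 and 5 concern expected loss. We have not determined the least number of states at which AIC fails. Nor have we determined whether, for fixed $K$, some penalty $C(K)\,d$ attains the minimax rate on the whole of $\mathcal C_s$. The proof of Theorem 4 shows that $C(K)$ would have to grow at least like $\log K$.
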